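# MINIMAX-OPTIMAL CLIPPING FROM ONE PROJECTION INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why is a clipped linear map the best bounded response to one noisy gradient? Anonymous (2026) proved that such a map maximizes the worst-case one-step descent guarantee, and computed that guarantee exactly. Their proof makes separate estimates for clipped and unclipped observations. We replace both by a three-line calculation: rewrite the payoff, apply the variational inequality for a projection, and discard a square. This proves the theorem for all parameters and in every dimension. Two further inequalities give the optimal guarantee for an unknown gradient norm, which originally required differentiation and integration along a shift of the mean. The calculation also shows that coordinatewise and spectral clipping are optimal under the corresponding update constraints.

## 1 INTRODUCTION

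A bounded update cannot be a nonzero linear function of a stochastic gradient. The mean and variance of the observation therefore do not, in general, determine its expected progress. Anonymous (2026) nevertheless found the best worst-case progress in closed form. Let the gradient have norm $\mu$, let the noise have variance at most $\sigma^2$, and let $H$ be the descent guaranteed by the best feasible step without noise. Their main theorem states that the minimax value is $H\mu^2/(\mu^2+\sigma^2)$ and that a clipped linear rule attains it.

The upper bound comes directly from a two-point distribution. The work lies in attainment, which the original proof checks separately in the two clipping regimes. This raises a question: *which single property of clipping accounts for its optimality?*

The answer is that clipping is a projection onto a convex set containing the best noiseless step. When the update is measured in units of that step, the payoff is a positive square plus exactly the inner product that the projection inequality controls. Section 4.1 gives the whole proof. Its only tool is verified in one line in Section 3.2.

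The same calculation proves the results of Anonymous (2026) on an unknown gradient norm (Section 5) and extends to other convex update sets (Section 4.3). The proof of the main theorem does not depend on these later parts.

## 2 Related Work

**Minimax design of bounded updates.** The model, the optimal rule, the least-favorable law, and the statements of Theorems 1, 3, 4 and 5 below are due to Anonymous (2026). Theirs is the only earlier proof of Theorem 1 that we know. Sanabria (2027) studies a scalar regret criterion without a curvature term, for which clipping is again minimax and all optimal odd responses lie in a quadratic band. Our contribution is a new derivation of the attainment bounds of Anonymous (2026). We keep their upper-bound argument.

**Quadratic bounds in moment problems.** Comparing a payoff with a quadratic whose expectation is controlled by two moments is a classical method (Scarf, 1958; Bertsimas & Popescu, 2005). Anonymous (2026) use it, and we arrive at the same quadratic. In our proof it is what remains after a square is discarded, so it need not be proposed first and then checked region by region.

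**Clipping and projected gradients.** Viewing clipping as a projection is standard (Mai & Johansson, 2021; Koloskova et al., 2023). So is deriving descent from a projection's optimality condition: Ghadimi et al. (2016, Lemma 1) test that condition at the current iterate. Closest to our argument is Appendix E.1 of Anonymous (2026), which uses nonexpansiveness to show that clipping cannot lower the payoff when the unconstrained best step is feasible. That comparison fails when the constraint is active. We test the variational inequality at the best *feasible* step, which covers both situations.

## 3 The Model and the Projection Inequality

This section recalls the problem and records the one property of clipping that we use. Fix $d\ge1$, $L,R>0$ and $\sigma\ge0$. The symbol $\|\cdot\|$ denotes the Euclidean norm.

### 3.1 The payoff and its worst-case value

If $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and $\nabla f(x)=g$, then

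$$f(x)-f(x-u)\ \ge\ \Phi_g(u):=\langle g,u\rangle-\frac L2\|u\|^2. \tag{1}$$

Write $g=\mu e$ with $\mu>0$ and $\|e\|=1$. Call an observation $G$ *admissible* for $\mu e$ if $\mathbb EG=\mu e$ and $\mathbb E\|G-\mu e\|^2\le\sigma^2$. Given the mean, the second condition reads $\mathbb E\|G\|^2\le\mu^2+\sigma^2$. Let $\mathcal T_R$ be the set of Borel maps from $\mathbb R^d$ into the closed ball of radius $R$ about the origin, and define

$$W_\mu(T)=\inf_{\|e\|=1}\ \inf_{G\text{ admissible for }\mu e}\mathbb E\,\Phi_{\mu e}(T(G)),\qquad V_\mu=\sup_{T\in\mathcal T_R}W_\mu(T). \tag{2}$$

We use the constants

$$b=\min\{R,\mu/L\},\quad H=\mu b-\frac L2b^2,\quad Q=\mu^2+\sigma^2,\quad p=\frac{\mu^2}{Q},\quad k=\frac{2H}{Q}. \tag{3}$$

The maximum of $\mu r-Lr^2/2$ over $r\le R$ is $H>0$, attained at $r=b$. By Cauchy–Schwarz, $\Phi_{\mu e}(u)\le H$ whenever $\|u\|\le R$.

### 3.2 Clipping as a projection

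Let $u=\operatorname{clip}_b(v):=v/\max\{1,\|v\|/b\}$. The usual projection inequality is

$$\langle v-u,\,x-u\rangle\le0\qquad\text{for all }\|x\|\le b. \tag{4}$$

To verify it, note that $v-u=su$ with $s\ge0$ and $s(b-\|u\|)=0$. The left side is therefore $s(\langle u,x\rangle-\|u\|^2)\le s\|u\|(b-\|u\|)=0$.

## 4 The Exact Value for a Known Gradient Norm

This section proves the main theorem, compares the proof with the original, and describes other rules with the same guarantee.

### 4.1 Why does clipping attain the minimax value?

**No rule guarantees more than $pH$.** This step is the argument of Anonymous (2026). Given $T\in\mathcal T_R$, pick a unit vector $e$ with $\langle e,T(0)\rangle\le0$. Let $G=\mu e/p$ with probability $p$, and let $G=0$ otherwise. Its mean is $\mu e$ and its second moment is $\mu^2/p=Q$, so it is admissible. The payoff is at most $H$ at the first atom and at most $0$ at the second. Hence $W_\mu(T)\le pH$.

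**Clipping guarantees $pH$.** The rule $T_\mu(z)=\operatorname{clip}_b(kz)$ belongs to $\mathcal T_R$. For any unit vector $e$ and admissible $G$, rescale the update and the observation:

$$y=\frac{T_\mu(G)}{b},\qquad w=\frac{\mu G}{Q}.$$

Apply (4) with $v=kG$, $u=by$ and $x=be$. Since $\mu kG=2Hw$, it says that

$$\mu b\,\langle y,e-y\rangle\ \ge\ 2H\langle w,e-y\rangle. \tag{5}$$

Using first $Lb^2/2=\mu b-H$, then (5), and then $\|y-w\|^2\ge0$, we obtain

$$\begin{aligned}
\Phi_{\mu e}(by)&=H\|y\|^2+\mu b\,\langle y,e-y\rangle\\
&\ge H\big(\|y\|^2+2\langle w,e-y\rangle\big)\\
&\ge H\big(2\langle w,e\rangle-\|w\|^2\big).
\end{aligned}\tag{6}$$

Admissibility gives $\mathbb E\langle w,e\rangle=p$ and $\mathbb E\|w\|^2\le p$. The expected payoff is thus at least $H(2p-p)=pH$. This completes the proof of the following theorem.

**Theorem 1** (Minimax value; Anonymous, 2026, Theorem 1)**.** *Let $\mu>0$ and $\sigma\ge0$. Then*

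$$V_\mu=\frac{\mu^2}{\mu^2+\sigma^2}\,H,$$

*and the rule $T_\mu(z)=\operatorname{clip}_b(kz)$ satisfies $W_\mu(T_\mu)=V_\mu$.*

### 4.2 Comparison with the original argument

The original proof proposes a quadratic lower bound for each gain and verifies it twice. For unclipped observations, it compares curvatures using $H\le\mu^2/(2L)$. For clipped observations, it reduces to a radial inequality and completes a different square. It then maximizes over the gain.

That last step could be avoided by fixing the gain in advance. The substantive saving in (6) is that the two verifications are replaced by one substitution and one square. No curvature comparison or radial reduction remains, and the formula for clipping is never used after (4).

The calculation also explains the factor $p$. The outer inequality in (6) can be written as

$$H-\Phi_{\mu e}(T_\mu(G))\le H\|w-e\|^2.$$

So the fraction of descent lost is at most the squared error of $w$ as an estimate of the direction $e$. Among fixed scalar multiples of $G$, this estimate has the smallest worst-case mean squared error, namely $1-p$.

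### 4.3 Other optimal rules

Inequality (4) holds for the Euclidean projection $\Pi_K$ onto any nonempty closed convex set $K$, with $x$ ranging over $K$. The proof therefore applies to maps that are not radial.

**Corollary 2** (Convex update sets)**.** *Let $K\subseteq\mathbb R^d$ be closed and convex, and put $T_K(z)=\Pi_K(kz)$.*

1. *If $K$ contains the ball of radius $b$ about the origin, then $W_\mu(T_K)\ge pH$.*
2. *If $K=-K$ and the largest ball about the origin contained in $K$ has radius $R$, then $T_K$ maximizes $W_\mu$ over all Borel maps into $K$, and the maximum is $pH$.*

The details are in Appendix A.

For $K=[-R,R]^d$, the rule clips each coordinate. For the operator-norm ball of radius $R$ in a matrix space with the Frobenius inner product, it clips each singular value. Both use the same gain $k$.

When $\sigma>0$, every optimal rule must satisfy the outer inequality in (6). Imposing it for all directions gives the known characterization.

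**Theorem 3** (All optimal rules; Anonymous, 2026, Theorem 2)**.** *Let $\sigma>0$ and $T\in\mathcal T_R$. Then $W_\mu(T)=V_\mu$ exactly when*

$$\frac L2\|T(z)\|^2+\mu\|T(z)-kz\|\le\frac{\mu^2H}{Q^2}\|z\|^2\qquad\text{for all }z\in\mathbb R^d. \tag{7}$$

For completeness, Appendix B gives the original argument in our rescaled variables.

## 5 One Rule for Unknown Gradient Norms

We now calibrate the rule at a threshold $m>0$ and let the true gradient vary. Throughout this section, $b,H,Q,p,k$ are the constants (3) evaluated at $m$. Thus $T_m(z)=\operatorname{clip}_b(kz)$ and $V_m=pH=km^2/2$.

Put $y=T_m(G)/b$ and $w=mG/Q$. The derivation of (6) is pointwise and needs only $\|e\|\le1$. Hence (6), with $m$ in place of $\mu$, holds for every observation and every $e$ in the unit ball.

### 5.1 Gradients above the threshold

Let $G$ be admissible for $\mu e$, where $\mu\ge m$ and $\|e\|=1$. Remove the excess mean from $w$ by setting

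$$w_0=w-\frac{m(\mu-m)}{Q}\,e=\frac mQ\big(me+(G-\mu e)\big).$$

Then $\mathbb E\langle w_0,e\rangle=p$ and $\mathbb E\|w_0\|^2\le p$. Since $\|y\|\le1$, we have $\langle e,e-y\rangle\ge0$. Replacing $w$ by $w_0$ therefore cannot increase the second line of (6), and

$$\Phi_{me}(by)\ge H\big(\|y\|^2+2\langle w_0,e-y\rangle\big)\ge H\big(2\langle w_0,e\rangle-\|w_0\|^2\big).$$

The right side has expectation at least $pH=V_m$. By (1), $\Phi_{\mu e}\ge(\mu/m)\Phi_{me}$, so $W_\mu(T_m)\ge(\mu/m)V_m$. No rule guarantees more than $V_m$ at $\mu=m$, and we have proved the next result.

**Theorem 4** (Uniform guarantee; Anonymous, 2026, Theorem 4)**.** *Let $m>0$ and $\sigma\ge0$. Then*

$$W_\mu(T_m)\ge\frac\mu mV_m\quad\text{for all }\mu\ge m,\qquad \sup_{T\in\mathcal T_R}\ \inf_{\mu\ge m}W_\mu(T)=V_m.$$

The original proof moves the mean continuously from $me$ to $\mu e$, differentiates in each clipping regime, treats the transition points, and integrates. Here the update stays fixed, and only the vector inside the square changes.

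### 5.2 Gradients below the threshold and stationarity

Suppose that $G$ has mean $g$ and variance at most $\sigma^2$, with $\|g\|\le m$. Take $e=g/m$ in (6). Since $\mathbb E\langle w,e\rangle=\|g\|^2/Q$ and $\mathbb E\|w\|^2\le m^2/Q$,

$$\mathbb E\,\Phi_g(T_m(G))\ge\frac k2\big(2\|g\|^2-m^2\big)\ge\frac{km}{2}\Big(\|g\|-\frac98m\Big). \tag{8}$$

The second step is $2(\|g\|-m/4)^2\ge0$. For $\|g\|\ge m$, Theorem 4 gives the lower bound $km\|g\|/2$. The outer inequality in (8) therefore holds for every $g$.

Now run $x_{t+1}=x_t-T_m(G_t)$ from a fixed $x_0$. Assume that, conditionally on the past, $G_t$ has mean $\nabla f(x_t)$ and variance at most $\sigma^2$. Over a finite horizon the iterates stay in a fixed compact ball, so the expectations below are finite. By (1) and (8),

$$\mathbb E\big[f(x_t)-f(x_{t+1})\big]\ge\frac{km}{2}\Big(\mathbb E\|\nabla f(x_t)\|-\frac98m\Big).$$

Summing over $0\le t<N$ gives the stationarity bound, as in the original paper.

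**Theorem 5** (Stationarity; Anonymous, 2026, Theorem 5)**.** *Suppose also that $\Delta=f(x_0)-\inf f$ is finite. If $N\ge1$ and $J$ is uniform on $\{0,\dots,N-1\}$ and independent of the iterates, then*

$$\mathbb E\|\nabla f(x_J)\|\le\frac98m+\frac{2\Delta}{kmN}.$$

*The right side is at most $\varepsilon>0$ when $m=4\varepsilon/9$ and $N\ge4\Delta/(km\varepsilon)$.*

## 6 Conclusion and Limitations

Clipping attains the minimax value because it satisfies the projection inequality at the best feasible step. One calculation based on this fact gives the exact value, the guarantee above a threshold, and the bound below it.

The simplification concerns attainment. The two-point upper bound and the necessity argument in Theorem 3 remain those of Anonymous (2026). Corollary 2 changes the shape of the update set, but still measures smoothness, gradient size and noise in the Euclidean norm. All optimality statements concern a single step.

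## A Projection onto a Convex Update Set

This appendix proves Corollary 2. We use the projection theorem (Bauschke & Combettes, 2017, Chapters 3–4): for a nonempty closed convex set $K$, the map $\Pi_K$ is $1$-Lipschitz, and $\langle v-\Pi_Kv,\,x-\Pi_Kv\rangle\le0$ for all $v\in\mathbb R^d$ and $x\in K$.

*Proof.* For the first claim, $0\in K$ gives $\|T_K(G)\|\le k\|G\|$, so the payoff is integrable. Since $be\in K$, inequality (5) holds with $y=T_K(G)/b$. Hence (6) holds too, and taking expectations gives $W_\mu(T_K)\ge pH$.

For the second claim, the first applies because $b\le R$, so only the upper bound remains. Let $Rn$, with $\|n\|=1$, be a boundary point of $K$ nearest to the origin. A hyperplane supporting $K$ there also supports the ball of radius $R$, so it has normal $n$. By symmetry, $|\langle n,u\rangle|\le R$ on $K$.

Given a Borel map $T$ into $K$, choose $e\in\{n,-n\}$ with $\langle e,T(0)\rangle\le0$. For $u\in K$, put $r=\langle e,u\rangle\le R$. Then $\Phi_{\mu e}(u)\le\mu r-Lr^2/2\le H$. The two-point law of Section 4.1 now gives $W_\mu(T)\le pH$. □

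## B The Pointwise Condition for Optimality

This appendix proves Theorem 3, following Anonymous (2026, Appendix B.1). Here $\sigma>0$, so $p<1$.

*Proof.* Write $w=\mu z/Q$, so that $2Hw=\mu kz$. Minimizing over $e$ shows that (7) is equivalent to

$$\Phi_{\mu e}(T(z))\ge H\big(2\langle w,e\rangle-\|w\|^2\big)\qquad\text{for all }z\text{ and all unit }e. \tag{B.1}$$

Taking expectations as in Section 4.1 proves sufficiency.

Conversely, let $T$ be optimal. If $T(0)\ne0$, the zero atom in Section 4.1 has positive mass and strictly negative payoff, which gives $W_\mu(T)<pH$. Thus $T(0)=0$.

Fix $z$ and a unit vector $e$. For small $t>0$, put

$$q_t=\frac{\|pe-tw\|^2}{p-t\|w\|^2}.$$

Give the rescaled observation $\mu G/Q$ mass $t$ at $w$, mass $q_t$ at $(pe-tw)/q_t$, and the remaining mass at $0$. Because $q_t\to p\in(0,1)$, this is a probability law for small $t$. It has mean $pe$ and second moment $p$, so $G$ is admissible. Optimality gives $pH\le t\,\Phi_{\mu e}(T(z))+q_tH$, that is,

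$$\Phi_{\mu e}(T(z))\ge H\,\frac{p-q_t}{t}=H\,\frac{2p\langle w,e\rangle-(p+t)\|w\|^2}{p-t\|w\|^2}.$$

Letting $t\downarrow0$ proves (B.1). □
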